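\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Fb}{\overline{\mathbb{F}}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\MAIS}{MAIS}

\title{Interlinked Cycle Structures on a Torus and Their Index Coding Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interlinked cycle structures and their overlapping versions are side-information graphs on which an XOR code meets the maximum acyclic induced subgraph (MAIS) bound. In this paper, we study cycles that are interlinked by the topology of a torus. A toroidal interlinked cycle (TIC) structure is a digraph drawn on a torus without crossings, in which the incoming edges are consecutive at each vertex and every cycle winds forward in the vertical direction. No symmetry is assumed. The homology classes of its fractional cycle packings form a polygon. We prove that if the longest horizontal chord $\ell$ of this polygon is at least its height $k$, then the capacity over all linear and nonlinear codes is $1/\MAIS=1/(K-k)$, where $K$ is the number of messages. The threshold is nearly sharp: for each $k\ge3$, the MAIS bound is not tight for some TIC structure with $\ell=k-1-1/k$. For every TIC structure, we also characterise to first order in $N$ the best savings of linear codes on its $N\times N$ cover. The answer depends only on the polygon and on the characteristic of the field. The codes are built from singular algebraic curves.
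\end{abstract}

\section{Introduction and Background}
In a single unicast index coding problem, a transmitter holds messages $x_1,\ldots,x_K$ and broadcasts to $K$ receivers over a noiseless channel. Receiver $v$ wants $x_v$ and already knows some of the other messages. The problem originates in the work of Birk and Kol \cite{BiK}. Following \cite{BBJK}, we describe it by a side-information graph $G$, which has an edge $v\to u$ when receiver $v$ knows $x_u$. The set of such $u$ is written $N^+(v)$. All cycles in this paper are directed.

Let $\beta_t(G)$ be the least number of broadcast bits that lets every receiver decode without error when the messages have $t$ bits each. Nonlinear codes are allowed. The broadcast rate and the capacity are
\[
\beta(G)=\inf_t\frac{\beta_t(G)}{t},\qquad C(G)=\frac1{\beta(G)}.
\]
A linear index code of block length $t$ over a finite field $\FF$ has a linear encoder $\FF^{Kt}\to\FF^{n}$. Its rate is $n/t$, and it \emph{saves} $K-n/t$ transmissions. Let $\beta_\FF(G)$ be the infimum of these rates, and put $s_\FF(G)=K-\beta_\FF(G)$. Let $\MAIS(G)$ be the largest order of an acyclic induced subgraph. By \cite{BBJK},
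\begin{equation}\label{eq:mais}
\MAIS(G)\le\beta(G)\le\beta_\FF(G).
\end{equation}

\subsection{Interlinked Cycles and the MAIS Bound}
A cycle saves one transmission, and cycles that meet each other can save more than any packing of them does. Thapa, Ong and Johnson \cite{TOJ} captured one such effect by their interlinked cycle (IC) structures. An IC structure has a set of inner vertices, and each ordered pair of them is joined by a unique path through non-inner vertices. When the non-inner vertices span no cycle, a scalar XOR code meets \eqref{eq:mais}. Vaddi and Rajan \cite{VR} gave XOR codes that meet \eqref{eq:mais} for overlapping IC (OIC) structures, in which several sets of inner vertices overlap along a polytree.

The MAIS bound is also tight when $\MAIS(G)\ge K-2$ \cite{Ong}, and for certain problems with circular symmetry \cite{MCJ}. The result closest to ours is due to Yu and Neely \cite{YN}. They showed that the bound is tight whenever the bipartite graph of messages and receivers is planar. In that case disjoint cycles already suffice, by the theorem of Lucchesi and Younger \cite{LY}.

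\subsection{Motivation for toroidal interlinked cycle structures}
On a torus, two cycles that run in different directions are forced to meet. Their overlaps need not follow any tree, and packing cycles is no longer optimal. One may ask when coding restores the equality $\beta=\MAIS$ that holds in the plane.

The following examples indicate what an answer has to cover. Write $G(K;S)$ for the graph on $\ZZ_K$ in which receiver $v$ knows $x_{v+s}$ for all $s\in S$. The examples are symmetric only so that they are short to describe. The claims about them are proved in Section~\ref{sec:ex}.

\subsection*{Motivating Example I}
Let $k\ge2$ and $K=k^2+k-1$. On $G(K;\{1,k\})$, time sharing among cycles saves at most $K/(2k-1)$, which is about $k/2$. The broadcast rate is $K-k$, and it equals the MAIS bound.

\subsection*{Motivating Example II}
The graph $G(17;\{3,4\})$ has $\beta=\MAIS=13$, and a linear code of rate $13$ exists over every finite field. In characteristic $p\ne3$, however, the block length of such a code must be a multiple of $p$. So no scalar XOR code is optimal, and in particular no cover by disjoint IC or OIC structures is optimal.

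\subsection{Contributions}
We define TIC structures and attach to each a polygon $\Delta$, of height $k$ and with longest horizontal chord $\ell$. Our results are as follows.
\begin{itemize}
\item Every TIC structure with $\ell\ge k$ has capacity $1/\MAIS(G)=1/(K-k)$. Linear codes over any finite field approach this capacity, and they attain it if $\ell>k$ (Theorem~\ref{thm:cap}).
\item For every $k\ge3$, some TIC structure with $\ell=k-1-1/k$ has $\beta>\MAIS$ (Theorem~\ref{thm:sharp}).
\item For every TIC structure, the best linear savings on its $N\times N$ cover are $(\sigma_\FF(\Delta)+o(1))N$. Here $\sigma_\FF(\Delta)$ is a supremum of normalised multiplicities of plane curves (Theorem~\ref{thm:limit}).
\end{itemize}
We do not determine the capacity of a general TIC structure with $\ell<k$.

The proofs borrow from several sources. The polygon and the determinant in our converse come from the dimer model \cite{KOS}. Attaching divisors to faces is the idea of the inverse spectral construction for minimal dimer graphs \cite{GK,Fock}. The use of the normalisation of a singular curve to obtain a large kernel is known from determinantal representations \cite{KV}. We need graphs that are not minimal, and curves that may be reducible and may have a smaller polygon than the graph. The main tool for this is Lemma~\ref{lem:faces}, whose proof uses a crossing argument of the kind found in \cite{BI,Klein}. Lemma~\ref{lem:poly} is an elementary version, in positive characteristic, of Ito's estimate for Seshadri constants \cite{Ito}. The role of the characteristic in such questions was observed by Cutkosky \cite{Cut}.

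\section{Toroidal Interlinked Cycle Structures}
A side-information graph $G$, drawn without crossings on the torus $\mathbb R^2/\ZZ^2$, is a \emph{TIC structure} if it satisfies two conditions.

\begin{condition}\label{con1}
In the circular order of the edges at each vertex, the incoming edges are consecutive.
\end{condition}

Condition~\ref{con1} says that each vertex can be split into a message and a receiver without creating a crossing. It is thus the toroidal form of the hypothesis in \cite{YN}.

The drawing lifts to a $\ZZ^2$-periodic plane graph $\tilde G$. Fix a lift $\tilde v$ of each vertex $v$. An edge $e\colon v\to u$ lifts to an edge from $\tilde v$ to $\tilde u+\lambda_e$, where $\lambda_e\in\ZZ^2$. The \emph{class} of a cycle is the sum of $\lambda_e$ over its edges.

\begin{condition}\label{con2}
The class of every cycle has a positive second coordinate.
\end{condition}

If the classes lie in any open half-plane bounded by a line through the origin, then Condition~\ref{con2} holds after a change of basis of $\ZZ^2$. Any such basis may be used below.

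A \emph{packing} is a circulation $\varphi\ge0$ on the edges whose load $\varphi(v)$, the total flow entering $v$, is at most one at each vertex. Its class is $[\varphi]=\sum_e\varphi(e)\lambda_e$. The \emph{polygon} of $G$ is
\[
\Delta=\{[\varphi]:\varphi\text{ is a packing}\}.
\]
By the integrality of network flows, $\Delta$ is the convex hull of the total classes of families of disjoint cycles. In particular, its vertices are lattice points. By Condition~\ref{con2}, the origin is the unique lowest point of $\Delta$, and only the zero packing has class zero.

The \emph{height} $k$ of $G$ is the largest second coordinate in $\Delta$. The \emph{spread} $\ell$ is the largest length of a horizontal segment in $\Delta$. Both are values of linear programs of size polynomial in the size of the drawing.

If $\Lambda\subseteq\ZZ^2$ is a sublattice of index $n$, then $\tilde G/\Lambda$ is again a TIC structure. Projecting and lifting packings shows that its polygon is $n\Delta$, written in a basis of $\Lambda$. In particular, the \emph{$N\times N$ cover} $G_N=\tilde G/N\ZZ^2$ has $KN^2$ vertices and polygon $N\Delta$. Note that $G_1=G$.

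\begin{example}\label{ex:circ}
Let $a<b<K$ be positive integers with $\gcd(a,b)=1$. Direct the edges of the square grid to the right and upwards. Its quotient by
\[
\Lambda=\{(i,j):ai+bj\equiv0\bmod K\}
\]
is $G(K;\{a,b\})$. Identify $\Lambda$ with $\ZZ^2$ so that $(b,-a)$ is the first basis vector and $(ai+bj)/K$ is the second coordinate. Both conditions hold.

In grid coordinates, $\Delta$ is the triangle with vertices $(0,0)$, $(K,0)$ and $(0,K)$. In the new coordinates it has area $K/2$, and its vertices lie at heights $0$, $a$ and $b$. Hence $k=b$ and $\ell=K/b$.

If $K>a+b$, adding the diagonal edges in direction $(1,1)$ gives $G(K;\{a,b,a+b\})$. Its polygon is a parallelogram of area $K$, with $k=a+b$ and $\ell=K/b$.
\end{example}

\begin{lemma}\label{lem:mais}
A TIC structure of height $k$ has $\MAIS(G)\ge K-k$.
\end{lemma}
\begin{proof}
The height is the value of a maximum weight circulation problem with integer weights and unit vertex capacities. Its dual has an integral optimum. So there are integers $y_v\ge0$ with $\sum_vy_v=k$, whose sum along each cycle is at least the second coordinate of the class of that cycle. By Condition~\ref{con2}, every cycle contains a vertex with $y_v>0$. There are at most $k$ such vertices.
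\end{proof}

\subsection{Index code construction for TIC structures}\label{sec:con}
Fix a finite field $\FF$ with algebraic closure $\Fb$. For $\lambda\in\ZZ^2$, write $z^\lambda=z_1^{\lambda_1}z_2^{\lambda_2}$. The Newton polygon of a Laurent polynomial $f\in\Fb[z_1^{\pm1},z_2^{\pm1}]$ is the convex hull of its exponents. Let $\ord f$ be the order to which $f$ vanishes at $(1,1)$.

For a rational number $t>0$, call $f$ \emph{$t$-admissible} if its constant term is nonzero and its Newton polygon lies in $t\Delta$.

Newton polygons add when polynomials are multiplied. So each irreducible factor of a $t$-admissible $f$ has a unique lowest exponent, and we multiply the factor by a monomial to place this exponent at the origin. With this normalisation, every product of some of the factors of $f$ is $t$-admissible.

Let $f$ be $t$-admissible with $m=\ord f\ge1$. We construct from $f$ a code for $G_N$. After discarding the factors that do not vanish at $(1,1)$, we may write $f=\prod_if_i$. Here the $f_i$ are irreducible and not necessarily distinct, and $m_i=\ord f_i\ge1$. Let $P$ be the Newton polygon of $f$. Let its sides have primitive inner normals $n_1,\ldots,n_d$ and lattice lengths $l_1,\ldots,l_d$. A segment is regarded as having two sides with opposite normals.

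In this subsection we assume that $\Delta$ has positive area. We delete all edges and vertices that lie on no cycle, and we send the deleted messages uncoded. This changes neither $\Delta$ nor the two conditions. Cycles with linearly independent classes share a vertex, so $G$ is now connected. Since $G$ contains two such cycles, all its faces are discs.

\smallskip\noindent\emph{Step 1: Functions on faces.}
From now on, a face means a face of $\tilde G$. An edge $e$ of $\tilde G$ has a left face $L(e)$ and a right face $R(e)$. By Condition~\ref{con1}, a vertex $v$ also has a left face $L(v)$ and a right face $R(v)$. These are the two faces that separate its incoming edges from its outgoing edges.

\begin{lemma}\label{lem:faces}
Under these assumptions, there are rational-valued functions $c_1,\ldots,c_d$ on the faces with the following properties, for all faces $F$, vertices $v$ and $\lambda\in\ZZ^2$.
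\begin{enumerate}
\item[(a)] $\sum_jc_j(F)=0$.
\item[(b)] $c_j(F+\lambda)=c_j(F)-l_j\langle n_j,\lambda\rangle$.
\item[(c)] $\sum_j\max\{c_j(L(v)),c_j(R(v))\}\le t$.
\item[(d)] If $F$ is the left or right face of an edge entering $v$, then $c_j(F)\le\max\{c_j(L(v)),c_j(R(v))\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

\smallskip\noindent\emph{Step 2: The curve.}
Let $\Gamma_i$ be the smooth projective model of the curve $f_i=0$, and let $\Gamma$ be the disjoint union of the $\Gamma_i$. A \emph{boundary point} of $\Gamma$ is a zero or pole of $z_1$ or $z_2$. We use two standard facts.
\begin{itemize}
\item At a boundary point $\xi$, we have $(\ord_\xi z_1,\ord_\xi z_2)=w_\xi n_j$ for some side $j$ and some positive integer $w_\xi$. The numbers $w_\xi$ that belong to side $j$ add up to $l_j$.
\item Let $Z_0$ be the divisor supported above $(1,1)$ whose coefficient at $\xi$ is $\min\{\ord_\xi(z_1-1),\ord_\xi(z_2-1)\}$. Its degree on $\Gamma_i$ is $m_i$.
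\end{itemize}
For the first fact, the least order at $\xi$ among the monomials of $f$ must occur twice, and this determines the side. Make a monomial change of variables after which $n_j=(0,1)$. Then $l_j$ and $\sum w_\xi$ both count the intersections of the curve with $z_2=0$ at points with $z_1\ne0$. The second fact follows by intersecting with a general line through $(1,1)$. Both counts use the expression of an intersection number as a sum over branches \cite[Ch.~7]{Ful}.

For a boundary point $\xi$ that belongs to side $j$, put
\[
c_\xi=\frac{w_\xi}{l_j}\,c_j .
\]
Properties (a), (c) and (d) remain true when the index $j$ is replaced by $\xi$. Property (b) becomes
\begin{equation}\label{eq:shift}
c_\xi(F+\lambda)=c_\xi(F)-\ord_\xi z^\lambda .
\end{equation}
Put $\delta_i(F)=\sum_{\xi\in\Gamma_i}c_\xi(F)$. This function is periodic, because a principal divisor has degree zero. Define
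\[
\gamma_i=-\min_F\delta_i(F),\qquad\gamma=\sum_i\gamma_i .
\]
For each face $F$, the numbers $\delta_i(F)+\gamma_i$ are nonnegative, and by (a) their sum is $\gamma$. If $f$ is irreducible, then $\gamma=0$.

\smallskip\noindent\emph{Step 3: Divisors on faces.}
Let $N\ge\max\{1,\gamma\}$ be an integer. Choose a positive integer $r$ such that $rt$ and all the numbers $rc_\xi(F)$ are integers.

On each $\Gamma_i$, take a rational function with a simple zero at every boundary point, and adjoin its $Nr$-th root. By Eisenstein's criterion, this gives a cover $\Gamma_i'\to\Gamma_i$ of degree $Nr$ that is totally ramified at the boundary points. The cover is allowed to be inseparable. Let $g_i$ be the genus of the smooth projective curve $\Gamma_i'$, and let $\Gamma'$ be the disjoint union of these curves. We write $\xi$ also for the unique point above a boundary point $\xi$. Let $Z$ be the pullback of $Z_0$. It has degree $Nrm_i$ on $\Gamma_i'$.

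For a divisor $D$ on $\Gamma'$, let $\cL(D)$ be its Riemann--Roch space, that is, the direct sum of these spaces over the components. We call $D$ nonspecial if $\dim\cL(D)=\deg D+\sum_i(1-g_i)$. A divisor that dominates a nonspecial divisor is nonspecial.

Take a divisor $B$ of degree $g_i-1+r\gamma_i$ on each $\Gamma_i'$, and put
\[
D_F=B+\sum_\xi r\,c_\xi(F)\,\xi .
\]
By \eqref{eq:shift} and total ramification,
\begin{equation}\label{eq:per}
D_{F+N\lambda}=D_F-\dv(z^\lambda)\quad\text{on }\Gamma'.
\end{equation}
So the $D_F$ fall into finitely many linear equivalence classes.

On $\Gamma_i'$, the degree of $D_F$ is $g_i-1+r(\delta_i(F)+\gamma_i)\ge g_i-1$. The degree of $D_F-Z$ is at most $g_i-1$, since $N\ge\gamma$. On a curve of genus $g$, the effective classes of a given degree at most $g-1$ form a proper closed subset of the irreducible Picard variety of that degree. By Serre duality, the same is true of the special classes of a given degree at least $g-1$. We may therefore choose the class of $B$ so that, for all faces $F$,
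\begin{equation}\label{eq:gen}
D_F\text{ is nonspecial},\qquad\cL(D_F-Z)=0.
\end{equation}
Within this class, we choose $B$ with support disjoint from $Z$. Note that $\dim\cL(D_F)=r\gamma$.

For each vertex $v$ and edge $e$ of $\tilde G$, define the coefficientwise maxima
\begin{align*}
E_v&=\max\{D_{L(v)},D_{R(v)}\},\\
E_e&=\max\{D_{L(e)},D_{R(e)}\}.
\end{align*}
Properties (c) and (d) give
\begin{equation}\label{eq:local}
\dim\cL(E_v)\le r\gamma+rt,\qquad E_e\le E_v\ \text{ if $e$ enters $v$}.
\end{equation}

\smallskip\noindent\emph{Step 4: The code.}
Let $\mathcal O_Z$ be the ring of functions on the finite scheme $Z$. It has dimension $Nrm$. Let $\rho$ denote the restriction to $Z$ of functions that are regular there. By the definition of $Z$, we have $\rho(z^\lambda)=1$ for all $\lambda$.

By \eqref{eq:gen}, the map $\rho$ is injective on each $\cL(D_F)$. By \eqref{eq:per}, there are only finitely many distinct subspaces $\rho(\cL(D_F))$. They all have dimension $r\gamma$ and $\Fb$ is infinite, so they have a common complement $A\subseteq\mathcal O_Z$. Its dimension is $r(Nm-\gamma)$.

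For a divisor $E$ with support disjoint from $Z$, put
\[
\cL'(E)=\{\psi\in\cL(E):\rho(\psi)\in A\}.
\]
By the choice of $A$,
\begin{equation}\label{eq:split}
\cL(E)=\cL'(E)\oplus\cL(D_F)\quad\text{whenever }E\ge D_F.
\end{equation}
For a vertex $v$ of $G_N$, put $U_v=\rho(\cL'(E_v))\subseteq A$, using any lift of $v$. By \eqref{eq:per}, the choice of lift does not matter. By \eqref{eq:local} and \eqref{eq:split}, we have $\dim U_v\le rt$.

Choose a list of $rt$ vectors that spans $U_v$, for each $v$. Evaluating a linear functional on $A$ at all these lists gives a word with $rt$ symbols at each vertex. Let $\mathcal S$ be the space of these words. Each message consists of $rt$ symbols, and \emph{the transmitter broadcasts the coset $x+\mathcal S$ of the message vector $x$}. This last step is the usual passage from a storage code to an index code \cite{Maz}.

\subsection{Decoding procedure}
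Receiver $v$ picks any vector in the broadcast coset that agrees with its side-information, and reads off the block at $v$. The next theorem shows that this works and computes the rate.

\begin{theorem}\label{thm:code}
Let $G$ be a TIC structure, and let $f$ be $t$-admissible with $m=\ord f\ge1$. There is a constant $\gamma\ge0$, equal to zero if $f$ is irreducible, with the following property. For every integer $N\ge\max\{1,\gamma\}$, the graph $G_N$ has a linear index code over $\FF$ that saves at least $(Nm-\gamma)/t$ transmissions.
\end{theorem}
\begin{proof}
Suppose first that $\Delta$ has area zero. A simple closed curve on the torus has primitive or zero class. So all cycles have the same primitive class $\lambda$, and $\Delta=[0,n\lambda]$, where $n$ is the largest number of disjoint cycles. Then $f$ is a polynomial of degree at most $tn$ in $z^\lambda$, and hence $m\le tn$. The graph $G_N$ has $Nn$ disjoint cycles, so the claim holds with $\gamma=0$.

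Otherwise we use the code of Section~\ref{sec:con}. Suppose that $E$ and $E'$ have supports disjoint from $Z$ and that both dominate $D_F$. Then $E$, $E'$, their minimum and their maximum are nonspecial. Since $\cL(E)\cap\cL(E')=\cL(\min\{E,E'\})$, counting dimensions gives
\[
\cL(E)+\cL(E')=\cL(\max\{E,E'\}).
\]
By \eqref{eq:split}, the same identity holds for $\cL'$. Now let $e_1,\ldots,e_n$ be edges of $\tilde G$ such that any two consecutive ones border a common face. By induction,
\begin{equation}\label{eq:sum}
\sum_{i=1}^n\cL'(E_{e_i})=\cL'\big(\max_iE_{e_i}\big).
\end{equation}

\emph{Decoding.} Apply \eqref{eq:sum} to the edges leaving a vertex $v$, listed from right to left. The faces beside them include $R(v)$ and $L(v)$, so the right-hand side contains $\cL'(E_v)$. If $e_i$ enters $u$, then $\cL'(E_{e_i})\subseteq\cL'(E_u)$ by \eqref{eq:local}. Hence
\[
U_v\subseteq\sum_{u\in N^+(v)}U_u .
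\]
So a word of $\mathcal S$ that vanishes on $N^+(v)$ also vanishes at $v$, and receiver $v$ decodes correctly.

\emph{Rate.} Fix a face $F$ and a large integer $M$. Apply \eqref{eq:sum} to a chain of edges whose faces include $F$, $F+(NM,0)$ and $F+(0,NM)$. Put $E=\max_iE_{e_i}$. By \eqref{eq:per}, the divisor $E-D_F$ dominates $M$ times the polar divisor of $z_1$, and likewise for $z_2$. One of these two functions is nonconstant on each component. So $E-Z$ is nonspecial for large $M$.

It follows that $\rho$ maps $\cL(E)$ onto $\mathcal O_Z$, and hence maps $\cL'(E)$ onto $A$. By \eqref{eq:sum} and \eqref{eq:local}, the spaces $U_v$ span $A$. Thus $\dim\mathcal S=r(Nm-\gamma)$. The block length is $rt$, so the code saves $(Nm-\gamma)/t$ transmissions.

Finally, $\mathcal S$ has a basis with entries in a finite extension of $\FF$. Writing the symbols of that extension as vectors over $\FF$ gives a linear code over $\FF$ of the same rate.
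\end{proof}

\subsection{Index coding capacity of TIC structures}
To meet the bound of Lemma~\ref{lem:mais}, we need an irreducible curve with a point of high multiplicity. We obtain irreducibility by prescribing a cusp.

\begin{lemma}\label{lem:poly}
Let $\mu$ be rational with $0<\mu<\ell$ and $\mu\le k$. For some $t$, there is an irreducible $t$-admissible polynomial of order $\mu t$.
\end{lemma}
\begin{proof}
Let $t$ be a large integer such that $m=\mu t$ is an integer. Put $X=z_1-1$ and $Y=z_2-1$. We look for a $t$-admissible $f$ with
\begin{equation}\label{eq:cusp}
f\equiv(-Y)^m+X^{m+1}\pmod{(X,Y)^{m+2}}.
\end{equation}
This is enough. Indeed, suppose that such an $f$ were a product of two polynomials vanishing at $(1,1)$. Their lowest forms would both be divisible by $Y$, and then so would the form of degree $m+1$ of $f$. This contradicts \eqref{eq:cusp}. So exactly one irreducible factor of $f$ vanishes at $(1,1)$. It has order $m$ and is $t$-admissible.

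The length of the horizontal chord of $t\Delta$ is a concave function of the height on $[0,tk]$, with maximum $t\ell$. Let $0\le i\le m+1$. For large $t$ we have $i+1\le t\ell$, and the chord has length at least $i+1$ on an interval of heights of length at least $tk-(i+1)k/\ell$. This interval does not contain $0$. Suppose that
\begin{equation}\label{eq:room}
tk-(i+1)k/\ell-1\ge m+2-i .
\end{equation}
Then there are $m+2-i$ consecutive positive integers $j$ for which $t\Delta$ contains lattice points $(a_j,j),\ldots,(a_j+i,j)$.

For these $j$, the polynomials $X^iz_1^{a_j}z_2^j$ have their exponents in $t\Delta\setminus\{0\}$. Modulo $X^{i+1}$ they equal $X^i(1+Y)^j$, and the powers $(1+Y)^j$ span $\Fb[Y]/(Y^{m+2-i})$. So, by adding a combination of these polynomials, we can give the coefficient of $X^i$ any value modulo $Y^{m+2-i}$. The constant term and the coefficients of lower powers of $X$ do not change. We call this the $i$-th correction.

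Both sides of \eqref{eq:room} are affine in $i$. Since $\mu<\ell$, the inequality holds at $i=m+1$ for large $t$.

If $\mu<k$, it also holds at $i=0$ for large $t$. We start from $f=1$ and make the corrections $i=0,1,\ldots,m+1$ in turn. This gives \eqref{eq:cusp}.

Now let $\mu=k<\ell$, and take $t$ to be a large power of the characteristic. The polygon $\Delta$ contains a lattice point $(b_j,j)$ for each $j=0,\ldots,k$. For $j=0$ and $j=k$ we take a vertex, and at the other heights the chord has length at least $\ell/k>1$. Put
\[
f_0=\sum_{j=0}^k(-1)^j\binom kj z_1^{b_j}z_2^j .
\]
Then $f_0$ is $1$-admissible and $f_0\equiv(-Y)^k\pmod X$. So $f_0^{\,t}$ is $t$-admissible and $f_0^{\,t}\equiv(-Y)^m\pmod{X^t}$. Since $k<\ell$, inequality \eqref{eq:room} holds at $i=t$ for large $t$. We start from $f_0^{\,t}$ and make the corrections $i=t,\ldots,m+1$. This again gives \eqref{eq:cusp}.
\end{proof}

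\begin{theorem}\label{thm:cap}
Let $G$ be a TIC structure with $K$ vertices, height $k$ and spread $\ell$. For every finite field $\FF$,
\begin{align*}
K-k\le\MAIS(G)&\le\beta(G)\\
&\le\beta_\FF(G)\le K-\min\{k,\ell\}.
\end{align*}
In particular, if $\ell\ge k$, then
\[
C(G)=\frac1{\MAIS(G)}=\frac1{K-k}.
\]
If $\ell>k$, then a linear code over $\FF$ of finite block length attains the capacity.
\end{theorem}
\begin{proof}
The first three inequalities are Lemma~\ref{lem:mais} and \eqref{eq:mais}. The last one is trivial if $\ell=0$. Otherwise, let $\mu$ be as in Lemma~\ref{lem:poly}. That lemma and Theorem~\ref{thm:code} with $N=1$ give a linear code for $G$ that saves at least $\mu$. Now let $\mu$ tend to $\min\{k,\ell\}$. If $\ell>k$, we may take $\mu=k$.
\end{proof}

The area of $\Delta$ is at most $k\ell$. So the capacity is $1/(K-k)$ whenever this area is at least $k^2$.

The next theorem shows that the hypothesis $\ell\ge k$ cannot be lowered by $1+1/k$, even for nonlinear codes. The case $k=3$ is the bidirected five-cycle, whose broadcast rate is known \cite{BKL}.

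\begin{theorem}\label{thm:sharp}
For every $k\ge3$, there is a TIC structure $G$ of height $k$ and spread $k-1-1/k$ with
\[
\beta(G)=\MAIS(G)+\frac1{k-1}.
\]
\end{theorem}
\begin{proof}
Put $g=k-1$ and $K=gk-1$, and let $G=G(K;\{g,k\})$. Its height and spread are given by Example~\ref{ex:circ}. Multiply the vertex labels by $g$, which is a unit modulo $K$. Then receiver $v$ knows $x_{v+1}$ and $x_{v-g+1}$. Time sharing among the $K$ translates of the cycle $0,1,\ldots,g-1$ gives $\beta(G)\le K-K/g$.

For the converse, take any index code with $t$-bit messages and $n$ broadcast bits. Let $X$ be uniform on a largest set of message vectors that have the same broadcast. Then $H(X)\ge Kt-n$, and
\begin{equation}\label{eq:rule}
X_v\text{ is a function of }(X_{v+1},X_{v-g+1}).
\end{equation}
For $S\subseteq\ZZ_K$, put $h(S)=\frac1{Kt}\sum_{j\in\ZZ_K}H(X_{S+j})$. This function is monotone, submodular and invariant under translation, and it is at most one on single vertices.

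Applying \eqref{eq:rule} to $v=j+g-1,\ldots,j+1$ in turn gives a filling rule: the symbols at $j-g+2,\ldots,j$ and at $j+g$ determine those at $j+1,\ldots,j+g-1$. Put
\[
\eta_i=h(\{1,\ldots,i\})-h(\{1,\ldots,i-1\}).
\]
This sequence is nonincreasing. The filling rule with $j=g-1$ gives $\eta_g+\cdots+\eta_{2g-1}\le1$. Hence $\eta_{2g-1}\le1/g$.

Let $S=\{0,g,\ldots,(g-1)g\}$, so that $h(S)\le g$. By \eqref{eq:rule} and induction on $i$, the symbols on $S$ determine those at $jg-i$ for $0\le i\le j\le g-1$. These positions include the $2g-1$ consecutive vertices that end at $(g-1)g$. So adding the next $g-1$ vertices, one at a time, increases $h$ by at most $1/g$ each time.

The last vertex added is $g^2-1=K-g$. The filling rule, applied with $j=K-g,0,g,\ldots,(g-2)g$, now determines all remaining symbols. Therefore
\[
K-\frac nt\le h(\ZZ_K)\le g+\frac{g-1}g=\frac Kg .
\]
Thus $\beta(G)=K-K/g=K-k+1/(k-1)$. Finally, $\MAIS(G)$ is an integer between $K-k$ and $\beta(G)$, so it equals $K-k$.
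\end{proof}

\subsection{Linear codes for arbitrary TIC structures}
We now make no assumption on the spread. Define
\[
\sigma_\FF(\Delta)=\sup\Big\{\frac{\ord f}{t}:\ t>0,\ f\text{ is $t$-admissible}\Big\}.
\]
This number depends only on $\Delta$ and on the characteristic of $\FF$. It is at most $k$, because $f(1,z_2)$ is a nonzero polynomial of degree at most $tk$. By Lemma~\ref{lem:poly}, it is at least $\min\{k,\ell\}$.

\begin{theorem}\label{thm:limit}
For every TIC structure $G$ and every finite field $\FF$, we have $s_\FF(G_N)\le N\sigma_\FF(\Delta)$ for all $N$, and
\[
\lim_{N\to\infty}\frac{s_\FF(G_N)}N=\sigma_\FF(\Delta).
\]
If $\Delta$ is a triangle, then $s_\FF(G)=\sigma_\FF(\Delta)$.
\end{theorem}
\begin{proof}
Take a linear code for $G$ of block length $t$ that saves $m/t$. The kernel of its encoder has dimension at least $m$. A vector of the kernel that vanishes on $N^+(v)$ also vanishes at $v$. So there are $t\times t$ matrices $M_e$ such that $x_v=\sum_{e\colon v\to u}M_ex_u$ on the kernel. Let $M(z)$ be the block matrix that has $z^{\lambda_e}M_e$ in position $(v,u)$ for each edge $e\colon v\to u$. Put
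\begin{equation}\label{eq:det}
f(z)=\det(I-M(z)).
\end{equation}
Each term in the expansion of this determinant uses a multiset of edges that forms a circulation with all loads at most $t$. The exponent of the term is the class of that circulation, so it lies in $t\Delta$. Only the empty circulation has class zero, so the constant term is $1$. The matrix $I-M(1,1)$ has corank at least $m$, and hence $\ord f\ge m$.

This proves $s_\FF(G)\le\sigma_\FF(\Delta)$. Applying it to $G_N$ gives $s_\FF(G_N)\le\sigma_\FF(N\Delta)=N\sigma_\FF(\Delta)$.

The constant $\gamma$ in Theorem~\ref{thm:code} does not depend on $N$. So $\liminf_Ns_\FF(G_N)/N\ge\ord f/t$ for every $t$-admissible $f$. This proves the limit.

Finally, let $\Delta$ be a triangle. Consider the linear function that equals $1$ on the side opposite the origin. For a nonconstant admissible $f$, the least possible $t$ is the maximum of this function on the exponents of $f$. Both this maximum and the order are additive over the normalised factors of $f$. So the supremum that defines $\sigma_\FF(\Delta)$ may be restricted to irreducible polynomials, and Theorem~\ref{thm:code} applies with $N=1$ and $\gamma=0$.
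\end{proof}

We do not have a closed formula for $\sigma_\FF(\Delta)$ when $\ell<k$. Already for triangles, it is tied to the study of negative curves on blown-up toric surfaces \cite{GGK}.

\subsection{Examples}\label{sec:ex}
\begin{example}
Let $G$ be any TIC structure whose polygon has positive area. The graph $\tilde G/(\ZZ\times n\ZZ)$ has $nK$ vertices, height $k$ and spread $n\ell$. Its capacity is therefore $1/(nK-k)$ as soon as $n\ge k/\ell$.
\end{example}

\begin{example}
Let $a<b$ be coprime positive integers. By Example~\ref{ex:circ} and Theorem~\ref{thm:cap}, the graph $G(K;\{a,b\})$ has broadcast rate $K-b$ for all $K\ge b^2$. Likewise, $G(K;\{a,b,a+b\})$ has broadcast rate $K-a-b$ for all $K\ge b(a+b)$.

This gives the rate in Motivating Example~I. A cycle of that graph with $i$ steps of size $1$ and $j$ steps of size $k$ has either $i+jk=K$ or $i+jk\ge2K$. In the first case $j\le k$, so $i+j\ge2k-1$. In the second case $i+j>2k$. Hence cycles save at most $K/(2k-1)$.
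\end{example}

\begin{example}
Consider Motivating Example~II. In the basis $(4,-3),(3,2)$ of $\Lambda$, the polygon has vertices $(0,0)$, $(2,3)$ and $(-3,4)$. Thus $k=4$ and $\ell=17/4$, and Theorem~\ref{thm:cap} gives a linear code of rate $13$ over every finite field.

Take such a code of block length $t$, and let $f$ be its determinant \eqref{eq:det}. Since $\ord f\ge4t$, we have $f(1,z_2)=(1-z_2)^{4t}$. The only point of $t\Delta$ at height $4t$ is $(-3t,4t)$, so $z_1^{-3t}z_2^{4t}$ has coefficient $1$ in $f$.

The polynomial $(\partial f/\partial z_1)(1,z_2)$ has degree at most $4t$ and is divisible by $(1-z_2)^{4t-1}$. It is also divisible by $z_2^2$, because the only lattice points of $t\Delta$ at heights $0$ and $1$ are $(0,0)$ and $(0,1)$. So this polynomial is zero. Its coefficient of $z_2^{4t}$ is $-3t$, and hence the characteristic divides $3t$. Obstructions of this type were used for Cox rings in \cite{GoK}.
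\end{example}

\begin{example}
The limit in Theorem~\ref{thm:limit} cannot be omitted in general. The grid with diagonals, taken modulo $2\ZZ^2$, is the clique on four vertices. Up to a change of basis, its polygon is $[0,2]^2$. The polynomial $(1-z_1)^2(1-z_2)^2$ shows that $\sigma_\FF(\Delta)\ge4$, whereas the clique saves only three transmissions.
\end{example}

\appendix
\begin{center}
Proof of Lemma~\ref{lem:faces}
\end{center}
We choose a packing for each vertex of $P/t$, in such a way that the flow through each vertex of $G$ changes in an orderly manner as we go around the polygon. The functions $c_j$ will come from the differences of consecutive packings.

\subsection*{Potentials}
A function $h$ on the faces has \emph{slope} $p$ if
\[
h(F+\lambda)=h(F)+\det(p,\lambda)\quad\text{for all }F\text{ and }\lambda .
\]
Since the plane is simply connected, a circulation $\varphi$ has a potential $h$ with $\varphi(e)=h(L(e))-h(R(e))$. It is unique up to an additive constant. Its slope is $[\varphi]$, by the formula for intersection numbers on the torus. Conversely, the differences of any function that has a slope are periodic and are conserved at the vertices. The load is $\varphi(v)=h(L(v))-h(R(v))$.

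Form a digraph $H$ whose nodes are the faces. For each edge $e$ of $\tilde G$, it has an arc $L(e)\to R(e)$ of length $0$, drawn across $e$. For each vertex $v$, it has an arc $R(v)\to L(v)$ of length $1$, drawn through $v$. This drawing is periodic and has no crossings. The arc through $v$ and the arcs across the edges entering $v$ form a closed walk. Hence $H$ is strongly connected.

A function with a slope is the potential of a packing exactly when $h(F')-h(F)$ is at most the length of the arc, for every arc $F\to F'$. Call an arc \emph{tight} if equality holds. By the negative cycle criterion for such inequalities, $p\in\Delta$ if and only if
\begin{equation}\label{eq:walk}
\det(p,\lambda)\le\text{length}(W)
\end{equation}
for every cycle $W$ of $H/\ZZ^2$, where $\lambda$ is the class of $W$.

\subsection*{A packing for each vertex of $\Delta$}
Let $p$ be a vertex of $\Delta$. The two sides of $\Delta$ at $p$ come from cycles $W$ and $W'$ for which \eqref{eq:walk} is an equality at $p$. Their classes $\lambda$ and $\lambda'$ are linearly independent, so the two cycles share a node. Let $O$ be a lift of this node, and define
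\[
h_p(F)=\min_{\nu\in\ZZ^2}\big(\det(p,\nu)+\dist_H(O+\nu,F)\big).
\]
The minimum exists by \eqref{eq:walk}. The function $h_p$ is integer-valued, has slope $p$, and satisfies the arc inequalities. So it is the potential of a packing $\varphi_p$ of class $p$ with values in $\{0,1\}$.

A path that attains the minimum is tight, and so is every lift of $W$ or $W'$. Extend such a path backwards by repeating the closed walk $WW'$ forever. For each face $F$, this gives an infinite tight walk that ends at $F$. We call it the \emph{$p$-ray to $F$}. It stays within bounded distance of a half-line in direction $-(\lambda+\lambda')$.

The function $\det(\cdot,\lambda+\lambda')$ is maximised on $\Delta$ only at $p$. So the rays of different vertices of $\Delta$ have distinct directions, and these directions have the same counterclockwise order as the vertices.

We claim that the $p$-ray to $F$ and the $q$-ray to $F'$ are disjoint whenever
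\begin{equation}\label{eq:cross}
h_p(F)-h_p(F')<h_q(F)-h_q(F').
\end{equation}
Indeed, if they shared a node $Q$, then tightness would give
\begin{align*}
h_p(F)-h_p(F')&\ge\dist_H(Q,F)-\dist_H(Q,F')\\
&\ge h_q(F)-h_q(F').
\end{align*}

\subsection*{The order of the packings}
An \emph{incoming corner} at $v$ is an angle between two consecutive edges entering $v$. Given such a corner and a packing $\varphi_j$, let $a_j$ be the flow that enters $v$ to the left of the corner, and let $b_j$ be the flow that enters to its right. Call a sequence of packings $\varphi_0,\ldots,\varphi_n$ with $\varphi_0=\varphi_n=0$ \emph{ordered} if it has two properties.
\begin{enumerate}
\item[(i)] At each vertex $v$, the loads $\varphi_j(v)$ are first nondecreasing and then nonincreasing.
\item[(ii)] At each incoming corner, $a_ib_j\ge a_jb_i$ whenever $i<j$.
\end{enumerate}
List the vertices of $\Delta$ counterclockwise as $p_0=0,p_1,\ldots,p_n=0$. We show that the packings $\varphi_{p_j}$ form an ordered sequence.

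Suppose that (i) fails. Then there are indices $0<i<j<l<n$ at which the loads at $v$ are $1,0,1$. By \eqref{eq:cross}, the $p_0$-ray and the $p_j$-ray to $L(v)$ are both disjoint from the $p_i$-ray and the $p_l$-ray to $R(v)$. Each of these two pairs forms a curve whose two ends go to infinity. The four directions interlace, so the curves must meet. This is a contradiction.

The packings have values in $\{0,1\}$. So for (ii) it is enough to prove the following. If $\varphi_q$ enters $v$ to the left of an incoming corner and $\varphi_p$ enters to its right, then $q$ precedes $p$ in the list. Let $F$ be the face at this corner. Up to additive constants, the potentials on $(L(v),F,R(v))$ are
\[
h_0:(0,0,0),\qquad h_q:(1,0,0),\qquad h_p:(1,1,0).
\]
By \eqref{eq:cross}, the $0$-ray to $L(v)$, the $q$-ray to $F$ and the $p$-ray to $R(v)$ are pairwise disjoint. In particular, none of them uses the arc through $v$.

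Join the end of each ray to $v$ inside the corresponding face. This gives three curves from $v$ to infinity, any two of which meet only at $v$. Their circular order at infinity equals their circular order at $v$. When the flow through $v$ is pictured as going north, the faces $L(v)$, $F$ and $R(v)$ lie to the west, south and east. This order is counterclockwise. Hence $0,q,p$ are in counterclockwise order on $\Delta$, as required.

\subsection*{Passing from $\Delta$ to $P$}
An ordered sequence remains ordered when we delete a term other than the first or last. It also remains ordered when we insert, between two consecutive terms, a convex combination of them. For (i) this is immediate, and for (ii) it follows from bilinearity.

Suppose that the classes of an ordered sequence are the vertices of a polygon, listed counterclockwise from the origin. Intersect the polygon with a closed half-plane that contains the origin. Every vertex of the new polygon lies on the boundary of the old one. So insertions and deletions produce such a sequence for the new polygon.

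If $P$ has positive area, we cut $\Delta$ in this way along each side of $P/t$. If $P$ is a segment, we do this for a rational triangle in $\Delta$ that has $P/t$ as a side, and then delete the term of the third vertex. In both cases we obtain an ordered sequence of rational packings $\varphi_0,\ldots,\varphi_d$ whose classes go counterclockwise around $P/t$. Number the sides of $P$ so that side $j$ is the vector $t([\varphi_j]-[\varphi_{j-1}])$.

Let $h^{(j)}$ be the potential of $\varphi_j$ that vanishes on one fixed face, and put
\[
c_j=t\,\big(h^{(j-1)}-h^{(j)}\big).
\]
Property (a) holds because $h^{(0)}=h^{(d)}=0$. Property (b) holds because
\[
\det\big(t([\varphi_j]-[\varphi_{j-1}]),\lambda\big)=l_j\langle n_j,\lambda\rangle .
\]
By (a) and (i), the sum in (c) equals
\[
t\sum_j\max\{\varphi_{j-1}(v)-\varphi_j(v),0\}=t\max_j\varphi_j(v)\le t .
\]
For (d), we may assume that $F$ is the face at an incoming corner of $v$, since otherwise $F$ is $L(v)$ or $R(v)$. Then
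\begin{align*}
c_j(F)-c_j(L(v))&=t(a_j-a_{j-1}),\\
c_j(F)-c_j(R(v))&=t(b_{j-1}-b_j).
\end{align*}
If both differences were positive, we would have $a_jb_{j-1}>a_{j-1}b_j$, contrary to (ii). This proves (d) and the lemma.\hfill$\square$

\end{document}
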